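# The exact value of summary data for variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data integration often relies on summaries of previous studies, because their records are unavailable. We determine how much is lost for variable selection, in sparse regression with Gaussian design and many studies. A study with $n$ observations that publishes $R$ bits per covariate is worth $n[e(1-4^{-R})+(1-e)(1-4^{-R/n})]$ observations. Here $e$ is the error variance divided by the variance that the study cannot explain on its own, and it solves an explicit problem involving the effect sizes and the meta-covariates. This effective sample size gives the betamin threshold for consistent selection, including its constant. No summaries do better, even if designed by an oracle who knows the effect sizes in each block of covariates. Summaries built from empirical Bayes residuals attain the threshold without that knowledge.

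## 1. Introduction

An analyst who combines a new dataset with earlier studies may have the records of those studies, or only what their authors published. Rognon-Vael and Rossell (2025) considered the second situation. They encoded external information as meta-covariates and showed that, when these split the covariates into blocks, empirical Bayes selects the right variables under weaker conditions; see also Rognon-Vael et al. (2025). They left open the comparison with data integration from full data. That comparison raises two questions: how much must be lost by working with summaries, and what should a study publish in order to lose no more?

In fixed dimension, meta-analysis is asymptotically as efficient as pooling the records (Lin and Zeng, 2010). In sparse regression with $p$ covariates and $s$ effects, averaging debiased estimates from $K$ studies attains the pooled rate when each has at least of order $Ks^2\log p$ observations (Lee et al., 2017). Li et al. (2022) showed that using marginal association statistics inflates minimax rates by a factor that grows with the signal-to-noise ratio. Theirs is the closest result to ours. It allows correlated covariates, but concerns one particular summary and holds up to constants. Braverman et al. (2016) gave lower bounds on rates for arbitrary messages, and Fonseca and Nadler (2023) gave selection guarantees for short lists of variables.

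We answer both questions with sharp constants. A study with $n$ observations that publishes $R$ bits per covariate has relative efficiency

$$
e\,(1-4^{-R})+(1-e)\,(1-4^{-R/n}), \tag{1}
$$

where $e\in(0,1]$ is defined in Section 2.2. The information in a study therefore has two parts. A fraction $e$ can be conveyed with a few bits per covariate. The rest requires a few bits per entry of the design matrix, and is lost by every summary that is of smaller order than the raw data. The result holds for each configuration of effect sizes, and allows unequal study sizes and budgets.

The reason is as follows. The score for a weak effect of covariate $j$ is $X_j^T\varepsilon$, where $\varepsilon$ is the error vector. The analyst eventually learns the strong effects well enough to remove them from the outcome, but each study must publish before then. We show that the component of $\varepsilon$ that the study cannot compute looks isotropic to it. To convey the inner product with that component, it can do no better than describe all of $X_j$.

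Several ingredients have precedents. The full-data constant is the one found by Butucea et al. (2018) in the sequence model. The factor $1-4^{-R}$ is familiar from Gaussian source coding (Oohama, 1998), and Barnes et al. (2020) bounded the Fisher information of a message through the conditional mean of the score. For equal effects, the jump in $e$ is the all-or-nothing transition of Reeves et al. (2019).

Section 2 sets up the problem and Section 3 states the theorems. Section 4 constructs the optimal summaries, Section 5 works out examples, and Section 6 discusses limitations. Proofs are in the supplementary material.

## 2. Framework

### 2.1 Studies and summaries

Study $0$ is the current one and studies $1,\dots,K$ are the previous ones. Study $k$ observes

$$
y_k=X_k\theta+\varepsilon_k\in\mathbb R^{n_k},\qquad \theta\in\mathbb R^p,
$$

where all entries of the $X_k$ and $\varepsilon_k$ are independent $N(0,1)$. The error variance is thus known and scaled to one. Models are subsets $\gamma\subseteq\{1,\dots,p\}$, and the true model is $\gamma^*=\{j:\theta_j\ne0\}$. A known meta-covariate $z_j\in\{1,\dots,B\}$ splits the covariates into blocks of sizes $p_1,\dots,p_B$, where $B=1$ is allowed. The parameter space is

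$$
\Theta=\{\theta:|\gamma^*|\le s,\ \|\theta\|^2\le\nu\},
$$

and $h^2=\|\theta\|^2/(1+\|\theta\|^2)$ is the proportion of explained variance.

Each previous study publishes a summary $M_k$ of at most $R_kp$ bits. It may be any function of $(X_k,y_k)$ and of public randomness $\mathcal U$ that is independent of the data. The value $R_k=\infty$ stands for sharing the records. A selector $\hat\gamma$ is any function of $(X_0,y_0,M_1,\dots,M_K,\mathcal U)$.

### 2.2 What a study can explain on its own

For $\gamma\subseteq\gamma^*$, define the unexplained variance and the cost of locating $\gamma$ by

$$
\sigma^2(\gamma)=1+\sum_{j\notin\gamma}\theta_j^2,\qquad
\ell(\gamma)=\sum_{j\in\gamma}\max\{0,\log(p_{z_j}/s)\}.
$$

For real $n>0$, let $\gamma_n$ be any minimizer over $\gamma\subseteq\gamma^*$ of

$$
F_n(\gamma)=\frac n2\log\sigma^2(\gamma)+\ell(\gamma),
\qquad\text{and set}\qquad e_\theta(n)=\frac1{\sigma^2(\gamma_n)}. \tag{2}
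$$

One can think of $\gamma_n$ as the effects that $n$ observations suffice to find. Clearly $1-h^2\le e_\theta(n)\le1$.

Suppose that $F_n(\gamma)\le\min F_n+\Delta$ and $n'<n$. Adding $F_n(\gamma)\le F_n(\gamma_{n'})+\Delta$ to $F_{n'}(\gamma_{n'})\le F_{n'}(\gamma)$ gives

$$
\log\sigma^2(\gamma)\le\log\sigma^2(\gamma_{n'})+\frac{2\Delta}{n-n'}. \tag{3}
$$

In particular, $e_\theta$ is non-decreasing. It can have jumps, so we allow a margin $\eta\in(-1,1)$ in defining the effective sample size

$$
N_\eta(\theta)=n_0+\sum_{k=1}^Kn_k\left[e_k(1-4^{-R_k})+(1-e_k)(1-4^{-R_k/n_k})\right],
\qquad e_k=e_\theta((1+\eta)n_k). \tag{4}
$$

The total sample size is $N=\sum_{k=0}^Kn_k$.

## 3. Theory for variable selection consistency

Limits are taken as $p\to\infty$. We assume the following, for a constant $c_0>0$.

**A1.** $B$ and $\nu$ are fixed, and $s=p^{\alpha+o(1)}$ for some $\alpha\in(0,1)$.

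**A2.** For all $k\ge1$, $n_k\ge c_0s\log p$ and $R_k\ge c_0$. Also, $\max_{k\ge1}n_k=o(p)$.

**A3.** $N\le p^{1/c_0}$ and $\zeta:=(\log p)\max_{k\ge1}n_k/N\to0$.

Since $c_0$ may be small, A2 covers studies that can find none of the effects, some, or all of them. A3 says that no previous study is large enough to see effects at the pooled detection limit. The current study may be of any size allowed by A3.

Under these conditions $N_\eta(\theta)\asymp N$. We write

$$
\lambda=\sqrt{2\log p}+\sqrt{2\log s}.
$$

### 3.1 Limits of data integration with summaries

For $\theta^\circ\in\Theta$, let $\Theta(\theta^\circ,t)$ contain the vectors obtained by permuting $\theta^\circ$ within blocks and then changing at most $s/\log p$ zero entries to $t$. A procedure designed for this set knows the effect sizes in each block. It lacks only their locations and those of the added weak effects.

**Theorem 1.** *Assume A1–A3 and fix $\delta,\eta\in(0,1)$. Take any sequence $\theta^\circ\in\Theta$ and let $t=(1-\delta)\lambda/\sqrt{N_\eta(\theta^\circ)}$. Then, for all summaries and selectors, including those that depend on $\theta^\circ$,*

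$$
\min_{\theta\in\Theta(\theta^\circ,t)}P_\theta(\hat\gamma=\gamma^*)\to0 .
$$

### 3.2 Consistency for empirical Bayes

**Theorem 2.** *Assume A1–A3 and fix $\delta,\eta\in(0,1)$. The summaries and selector of Section 4, which do not use $\theta$, $s$ or $\nu$, satisfy $P_\theta(\hat\gamma=\gamma^*)\to1$ uniformly over all $\theta\in\Theta$ with*

$$
\min_{j\in\gamma^*}|\theta_j|\ge(1+\delta)\,\lambda/\sqrt{N_{-\eta}(\theta)} .
$$

The weak effects added in Theorem 1 have total variance $o(1)$, so by (3) they change the effective sample size only within the margin $\eta$. That margin is arbitrarily small, and matters only when a non-negligible share of the observations lies in studies at a jump of $e_\theta$. Apart from this case, the two theorems identify the threshold as $\lambda/\sqrt{N_0(\theta)}$. With full data it is $\lambda/\sqrt N$, which justifies calling (1) a relative efficiency.

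## 4. Computational framework

We first cut the current dataset into pieces of $n_1$ rows and treat them as studies with $R_k=\infty$. We discard the remainder, which has $o(N)$ rows. From now on we drop the index $k$ when discussing a single study, and $X_j$ denotes column $j$ of its design.

### 4.1 Empirical Bayes scores

Let $\pi(\gamma\mid\omega)$ be the model prior that includes each covariate $j$ independently with probability $\omega_{z_j}$, and put

$$
\operatorname{pen}(\gamma)=-\max_{\omega\in[0,1]^B}\log\pi(\gamma\mid\omega).
$$

A study finds the model $\tilde\gamma$ that minimizes

$$
\frac n2\log\operatorname{RSS}(\gamma)+(1+\delta_p)\operatorname{pen}(\gamma)
\quad\text{over }|\gamma|\le \frac n{\sqrt{\log p}}, \tag{5}
$$

where $\operatorname{RSS}$ is the residual sum of squares and $\delta_p=(\log p)^{-1/4}$. Maximizing jointly over $(\gamma,\omega)$ follows George and Foster (2000).

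Let $r$ be the least-squares residual of $\tilde\gamma$, and set

$$
w=\min\{1,n/\|r\|^2\},\qquad g=wr .
$$

Note that $\|g\|^2\le n$. Let $g^{(j)}$ be the same vector computed after replacing $X_j$ by a fresh Gaussian column. The scores are

$$
a_j=X_j^Tg^{(j)},\qquad j=1,\dots,p .
$$

Residuals that exclude the tested covariate are also used by Loh et al. (2015) and Liu et al. (2022).

### 4.2 Compression

We rotate and rescale as in Vargaftik et al. (2021), using a spherical covering as the code.

**Lemma 1.** *Fix $R>0$ and $0<\rho<1-4^{-R}$. For large $d$ there is a random map $Q$ on $\mathbb R^d$ such that $Q(x)$ is described by $Rd$ bits and one real number, and for all $x,v\in\mathbb R^d$,*

$$
E\exp\{v^T(Q(x)-x)\}\le\exp\left\{\frac{(1/\rho-1)\|x\|^2\|v\|^2}{2(d-1)}\right\}.
$$

Each study uses an independent copy of $Q$, drawn from the public randomness.

### 4.3 Publishing and combining

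Set aside studies, one at a time, until their total size $N'$ reaches $\sqrt\zeta\,N$. These *pilot* studies publish $Q(X^Ty)$ with $\rho=(1-4^{-c_0})/2$. The analyst adds these vectors, divides by $N'$, and sets to zero all entries of absolute value at most $t_1=\zeta^{-1/8}\sqrt{(\log p)/N'}$. Call the result $\bar\theta$.

Let $\iota_p\to0$ sufficiently slowly. Every other study publishes $w$ and one of the following.

1. **Short summary, if $R<\iota_pn$.** Take $\rho=(1-\iota_p)(1-4^{-R})$ and publish $Q(a)$. The analyst sets
$$
S_j=\rho\,Q(a)_j,\qquad \kappa(w)=\rho w .
$$

2. **Long summary, if $R\ge\iota_pn$.** Take $\rho=(1-\iota_p)(1-4^{-R/n})$. Publish $y$, $g$, the vector $(1-\rho)a+\rho X^Tg$, and $Q(X)$, with $X$ viewed as a vector of length $np$. Publish also the columns indexed by
$$
\mathcal C=\{l:|X_l^Ty|>\|y\|\sqrt{6\log\log p}\}.
$$
The analyst forms $\bar r=y-\sum_{l\in\mathcal C}\bar\theta_lX_l$ and sets
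$$
S_j=(1-\rho)a_j+\rho X_j^Tg+\rho\,Q(X)_j^T(\bar r-g),\qquad \kappa(w)=w+\rho(1-w).
$$

Real numbers are rounded to $O(\log p)$ bits. With sums running over the non-pilot studies, let $\hat N=\sum_kn_k\kappa_k(w_k)$. The selector is

$$
\hat\gamma=\Big\{j:\ \bar\theta_j\ne0\ \text{ or }\ \Big|\sum_kS_{kj}\Big|>(1+\delta/4)\sqrt{2\hat N\log p}\Big\}.
$$

All studies publish once, and none sees another's summary.

## 5. Examples

### 5.1 The worst case over sparse vectors

In the worst case the margin $\eta$ disappears.

**Corollary 1.** *Assume A1–A3, with $B=1$, $n_k=n$ and $R_k=R$ for $k\ge1$. Let $N_*$ be given by (4) with every $e_k$ replaced by*

$$
e_*=\max\left\{\frac1{1+\nu},\ \Big(\frac sp\Big)^{2s/n}\right\}.
$$

*Over the $\theta\in\Theta$ whose non-zero entries have absolute value at least $t$, the minimax probability of a wrong selection tends to $0$ if $t\ge(1+\delta)\lambda/\sqrt{N_*}$, and to $1$ if $t\le(1-\delta)\lambda/\sqrt{N_*}$.*

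For instance, take $\nu=1$ and studies small enough that $e_*=1/2$. One bit per covariate gives an efficiency of $37.5\%$. No budget $R=o(n)$ gives more than $50\%$. One bit per entry of the design gives $87.5\%$.

### 5.2 The role of meta-covariates

Suppose that there are $s$ effects of equal size, all in a block with $p_b>s$. Then $F_n$ is concave in $|\gamma|$, so $e_\theta(n)$ jumps from $1-h^2$ to $1$ at

$$
n^*=\frac{2s\log(p_b/s)}{\log(1+\|\theta\|^2)} .
$$

Without the meta-covariate, $p_b$ is replaced by $p$. For studies whose size lies between these two values, with $R\to\infty$ and $R=o(n)$, the meta-covariate raises the best possible efficiency from $1-h^2$ to $1$. This gain requires that the studies use it before publishing.

Fixing $\tilde\gamma=\emptyset$ in Section 4.1 gives the usual marginal statistics, and the proof of Theorem 2 then applies with $e_k=1-h^2$. Among summaries with $R=o(n)$, marginal statistics are therefore optimal when the studies can explain nothing on their own.

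## 6. Discussion

The loss from working with summaries is governed by the variance that each study leaves unexplained. It comes from publishing in isolation. If $\bar\theta$ is circulated first, the remaining studies can use $y-X\bar\theta$ as their residual, and the proof of Theorem 2 applies with $e_k=1$.

The results assume independent Gaussian covariates and errors, and effects shared by all studies. They do not cover budgets with $R\to0$ or a few large previous studies. We also make no claim that (5) can be minimized in polynomial time, so the best efficiency attainable by fast algorithms may be smaller than (1).

## Supplementary material

All $o(\cdot)$ terms are uniform over studies, covariates and parameters. We write $\mathcal I$ for mutual information in nats.

## S1. Auxiliary results

### Proof of Lemma 1

By the sphere covering theorem (Wyner, 1967), for large $d$ there are at most $2^{Rd}$ unit vectors such that every unit vector has inner product at least $\sqrt\rho$ with one of them. Rotate this code uniformly at random. Let $c$ be the codeword closest to $x\neq0$, and put $Q(x)=\|x\|^2c/(x^Tc)$, with $Q(0)=0$.

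Then $Q(x)-x$ is orthogonal to $x$ and has squared norm at most $(1/\rho-1)\|x\|^2$. Its law is invariant under rotations that fix $x$. A uniform unit vector $\xi$ in dimension $d-1$ satisfies $E\exp(v^T\xi)\le\exp\{\|v\|^2/(2(d-1))\}$, which gives the claim. ∎

### The unexplained part of the error looks isotropic

Let $J$ contain $\min\{p_b,\lfloor p/\log p\rfloor\}$ indices from each block $b$, so that $|J|=o(p)$. Obtain $\beta$ by moving the non-zero entries of $\theta^\circ$ to distinct, uniformly random positions in $J$, each within its own block.

**Lemma 2.** *Let $y=X\beta+\varepsilon$ have $n\ge c_0s\log p$ rows, and let $e=e_{\theta^\circ}((1+\eta)n)$ for a fixed $\eta\in(0,1)$. Let $A$ be a symmetric matrix depending on $(X_J,y)$, with $0\preceq A\preceq a_1I\preceq I$ and $\operatorname{tr}A\le a_2n$. Then*

$$
E[\varepsilon^TA\varepsilon\mid\beta]\le n\{ea_1+(1-e)a_2\}+\Xi(\beta),
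$$

*where $\Xi\ge0$ and $E\,\Xi=o(n)$ uniformly in $A$.*

*Proof.* Let $G$ record the positions of the entries that belong to $\gamma_{(1+\eta)n}$. Let $\mu$ be $\beta$ with those entries set to zero, so that $1+\|\mu\|^2=1/e$. Given $G$, the pair $(X_J,y)$ is equivalent to $(X_J,\tilde y)$, where $\tilde y=X\mu+\varepsilon$. Define $\eta'\in(0,1)$ by $(1+\eta')^2=1+\eta$.

*Step 1: a slightly less noisy outcome is nearly independent of the design.* Let $y'=X\mu+\varepsilon'$, with independent $\varepsilon'\sim N(0,I/(1+\eta'))$. We claim that

$$
\mathcal I(X_J;y'\mid G)=o(n). \tag{6}
$$

The density $f$ of $y'$ is the same Gaussian for every $\beta$. For $T\subseteq\operatorname{supp}\mu$, let $f_T$ be its density given $(\beta,X_T)$, and put

$$
i_T=\frac12\log\left(1+\frac{\|\mu_T\|^2}{(1+\eta')^{-1}+\|\mu\|^2-\|\mu_T\|^2}\right)
\le\frac{1+\eta'}2\log\frac{1+\|\mu\|^2}{1+\|\mu\|^2-\|\mu_T\|^2}.
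$$

Adding the entries in $T$ to $\gamma_{(1+\eta)n}$ cannot decrease $F_{(1+\eta)n}$. Hence $(1+\eta')\,n\,i_T\le\ell(T)$.

Given $\beta$, $\log(f_T/f)$ is a sum of $n$ independent copies of $i_T+\varrho\,\xi_1\xi_2$, where $1-\varrho^2=\exp(-2i_T)$ and $\xi_1,\xi_2$ are independent standard normals. Since $1-\eta'^2\varrho^2\ge(1-\varrho^2)^{\eta'^2}$,

$$
E[(f_T/f)^{\eta'}\mid\beta]=\exp(\eta'ni_T)(1-\eta'^2\varrho^2)^{-n/2}\le\exp\{\eta'\ell(T)\}. \tag{7}
$$

The density of $y'$ given $(X_J,G)$ is an average of Gaussian densities centred at $X\tilde\mu$, where $\tilde\mu$ is an independent copy of $\mu$ given $G$. Apply Jensen's inequality to the columns outside $\operatorname{supp}\mu$, and group the values of $\tilde\mu$ by $T=\operatorname{supp}\mu\cap\operatorname{supp}\tilde\mu$. This gives

$$
\mathcal I(X_J;y'\mid G)\le E\log\sum_T\pi_T\,q_T/f .
$$

Here $q_T$ is a density in $y'$ that depends only on $(\beta,X_T)$, and $\pi_T$ is the probability of the overlap $T$. Sampling without replacement within blocks gives

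$$
\pi_T\le(2\log p)^{|T|}\exp\{-\ell(T)\}.
$$

Let $c=\eta'/(1+\eta')$. Since $E[q_T/f_T\mid\beta]=1$, Hölder's inequality and (7) give $E[(q_T/f)^c\mid\beta]\le\exp\{c\,\ell(T)\}$. Now use $(\sum x_T)^c\le\sum x_T^c$ and Jensen's inequality. There are at most $2^s$ sets $T$, so

$$
\mathcal I(X_J;y'\mid G)\le c^{-1}\log\{2^s(2\log p)^{cs}\}=O(s\log\log p)=o(n).
$$

*Step 2: the quadratic form.* Take an independent $\xi\sim N(0,I)$ and put

$$
d=\varepsilon+\xi/\sqrt{\eta'},\qquad m=e\tilde y,\qquad u=d-m .
$$

Then $u\sim N(0,vI)$ with $v=1-e+1/\eta'$, and $u$ is independent of $(\tilde y,G)$.

The vector $y'=\tilde y-\eta'd/(1+\eta')$ has the form in Step 1, and $d$ is independent of $(\beta,X,y')$. The pairs $(\tilde y,u)$ and $(y',d)$ determine each other. Therefore

$$
\mathcal I(u;X_J,\tilde y,G)=\mathcal I(u;X_J\mid\tilde y,G)\le \mathcal I(y',d;X_J\mid G)=o(n),
$$

by (6).

Let $\Phi=2m^TAu+u^TAu-v\operatorname{tr}A$. If $u$ were independent of $(X_J,\tilde y,G)$, then $\Phi$ would be conditionally a centred Gaussian quadratic form. As $\|m\|^2\sim e\chi^2_n$, we would have $\log E\exp(\pm x\Phi)=O(x^2n)$ for small $x>0$. The Donsker–Varadhan inequality gives, under the true law,

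$$
xE|\Phi|\le o(n)+\log2+O(x^2n).
$$

Since $x$ is arbitrarily small, $E|\Phi|=o(n)$.

Finally, $d^TAd=m^TAm+v\operatorname{tr}A+\Phi$, and averaging $d^TAd$ over $\xi$ gives $\varepsilon^TA\varepsilon+\operatorname{tr}A/\eta'$. Thus

$$
E[\varepsilon^TA\varepsilon\mid\beta]=E[m^TAm+(1-e)\operatorname{tr}A+\Phi\mid\beta].
$$

Since $E[\|m\|^2\mid\beta]=ne$, the lemma holds with $\Xi=E[\,|\Phi|\mid\beta]$. ∎

### The empirical Bayes residual

**Lemma 3.** *Let $\theta\in\Theta$ and $n\ge c_0s\log p$, and fix $\eta\in(0,1)$. The quantities in Section 4.1 satisfy*

$$
\varepsilon^Tg/n=w+o_P(1),\qquad\|g\|^2/n=w+o_P(1),\qquad w\ge e_\theta((1-\eta)n)-o_P(1).
$$

*Proof.* Let $\Delta=n\log\log p/\sqrt{\log p}$. We first record three properties of the penalty. If $\gamma$ has $m_b$ elements in block $b$, then

$$
0\le\operatorname{pen}(\gamma)-\sum_bm_b\log(p_b/m_b)\le|\gamma| .
$$

It follows that $\operatorname{pen}(T)=\ell(T)+O(s)$ for $T\subseteq\gamma^*$. It also follows that, for disjoint $T$ and $C$,

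$$
\operatorname{pen}(T\cup C)\ge\operatorname{pen}(T)+\operatorname{pen}(C)-2|T\cup C| . \tag{8}
$$

Grouping models by their block counts shows that $\sum_\gamma\exp\{-\operatorname{pen}(\gamma)\}\le(p+1)^B$.

With probability tending to one, all singular values of $[X_{\gamma^*},\varepsilon]$ are $\sqrt n+O(\sqrt s)$ (Davidson and Szarek, 2001). On this event, the residuals $r_T$ of all models $T\subseteq\gamma^*$ satisfy

$$
\|r_T\|^2=n\sigma^2(T)+o(n),\qquad\varepsilon^Tr_T=n+o(n). \tag{9}
$$

Now let $C$ be a non-empty set of inactive covariates with $|T\cup C|\le n/\sqrt{\log p}$. Its columns are independent of $(X_{\gamma^*},\varepsilon)$, so

$$
\operatorname{RSS}(T\cup C)/\operatorname{RSS}(T)\sim\operatorname{Beta}(c_1,c_2),
\qquad c_1=\frac{n-|T|-|C|}2,\quad c_2=\frac{|C|}2 .
$$

The moment of order $1-c_1$ of this distribution is

$$
\frac{\Gamma(c_1+c_2)}{\Gamma(c_1)\Gamma(c_2+1)}\le(3n/|C|)^{|C|/2}\le\exp\{O(\Delta)\}.
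$$

Apply Markov's inequality and a union bound with weights $2^{-s}\exp\{-\operatorname{pen}(C)\}$. Since $n/(2c_1-2)\le1+\delta_p/2$, with probability tending to one all such pairs satisfy

$$
\frac n2\log\frac{\operatorname{RSS}(T)}{\operatorname{RSS}(T\cup C)}\le(1+\delta_p/2)\operatorname{pen}(C)+O(\Delta). \tag{10}
$$

This is trivial for $C=\emptyset$.

Write $\tilde\gamma=T\cup C$ with $T=\tilde\gamma\cap\gamma^*$. Comparing (5) at $\tilde\gamma$ and at $T$, using (8) and (10), gives $\delta_p\operatorname{pen}(C)=O(\Delta)$. Hence $\operatorname{pen}(C)=o(n)$. By (9) and (10),

$$
\|r-r_T\|^2=\operatorname{RSS}(T)-\operatorname{RSS}(\tilde\gamma)=o(n).
$$

So $w=1/\sigma^2(T)+o(1)$, and (9) gives the first two claims.

Comparing (5) at $\tilde\gamma$ and at $\gamma_n$ gives $F_n(T)\le\min F_n+o(n)$, because $\delta_ps\log p=o(n)$. The third claim follows from (3). ∎

## S2. Proof of Theorem 1

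Add $o(N)$ rows to the current study and cut it into pieces of $n_1$ rows with $R_k=\infty$. This can only help the analyst, so we may assume $n_0=0$. Write $N_\eta=N_\eta(\theta^\circ)$. By A3,

$$
\max_kn_kt^2\to0,\qquad Nt^2=O(\log p).
$$

Draw $\beta$ as in Lemma 2. Independently, form a set $D$ by including each $j\notin J$ with probability $\varpi=s/(2p\log p)$. Then $\theta=\beta+t1_D$ lies in $\Theta(\theta^\circ,t)$ with probability tending to one. It suffices to show that $P(\hat\gamma=\gamma^*)\to0$ under this prior.

In Steps 1–3 we restrict to $|D|\le s/\log p$. Let $\mathcal N=(J\cup D)^c$, which has size $p_0=(1-o(1))p$.

*Step 1: the information in a summary.* Fix $D$ and $\mathcal U$, consider one study, and let $H=(X_{J\cup D},y)$. The columns $X_j$ with $j\in\mathcal N$ are independent standard Gaussian vectors, independent of $(H,\beta)$. Hence $\hat X_j=E[X_j\mid H,M]$ is the same function of $(H,M)$ for every $\beta$. Put

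$$
A=\frac1{p_0}\sum_{j\in\mathcal N}E[\hat X_j\hat X_j^T\mid H],\qquad 0\preceq A\preceq I .
$$

Condition on any value of $H$. Independence of the columns, the Gaussian maximum entropy bound and concavity of $\log\det$ give

$$
Rp\log2\ \ge\ \sum_{j\in\mathcal N}\mathcal I(X_j;M)\ \ge\ -\frac{p_0}2\log\det(I-A).
$$

So $\det(I-A)\ge4^{-R'}$, where $R'=Rp/p_0$. It follows that

$$
A\preceq(1-4^{-R'})I,\qquad \operatorname{tr}A\le n(1-4^{-R'/n}),
$$

the second by the arithmetic–geometric mean inequality. Both bounds are trivial when $R=\infty$.

Given $\beta$, the error $\varepsilon$ is a function of $H$. Therefore the average of $E_\theta(\hat X_j^T\varepsilon)^2$ over $j\in\mathcal N$ equals $E_\theta\,\varepsilon^TA\varepsilon$. Define

$$
I_j=\sum_kE_\theta(\hat X_{kj}^T\varepsilon_k)^2 .
$$

Apply Lemma 2 to each study, conditionally on $X_D$ and after subtracting $tX1_D$ from $y$. By Markov's inequality, with probability tending to one over $(\beta,D,\mathcal U)$,

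$$
\frac1{p_0}\sum_{j\in\mathcal N}I_j\le(1+o(1))N_\eta .
$$

Fix such a triple. Then the set $\mathcal G=\{j\in\mathcal N:I_j\le N_\eta/(1-\delta)\}$ has at least $\delta p/2$ elements.

*Step 2: likelihood ratios.* For $x\in[0,t]$ and $j\in\mathcal N$, let $P_j^x$ be the law obtained by changing $\theta_j$ from $0$ to $x$. In one study, its likelihood ratio with respect to $P_\theta$ is

$$
L_j^x=\exp(xX_j^T\varepsilon-x^2\|X_j\|^2/2).
$$

The likelihood ratio of $(H,M)$ is $\Lambda_{kj}^x=E_\theta[L_j^x\mid H,M]$. Write $\Lambda_j^x=\prod_k\Lambda_{kj}^x$.

Since $nt^2\to0$, the variables $(L_j^x)^{\pm1}$ have bounded moments of every fixed order, and $L_j^x-1-xX_j^T\varepsilon$ is $O(nt^2)$ in each of the corresponding norms. By the conditional Jensen inequality, the same holds for $\Lambda_{kj}^x$ with $\hat X_j$ in place of $X_j$.

Let $q=1+\delta/4$. Expand $u^qv^{1-q}$ to second order at $(1,1)$. The linear terms have mean zero, the quadratic term is $q(q-1)(u-v)^2/2$, and the moment bounds control the remainder. This gives

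$$
E_\theta(\Lambda_{kj}^x)^q(\Lambda_{kj}^{x'})^{1-q}
=1+\frac{q(q-1)}2(x-x')^2E_\theta(\hat X_{kj}^T\varepsilon_k)^2+O((n_kt^2)^{3/2}).
$$

Multiplying over studies,

$$
E_j^x(\Lambda_j^x/\Lambda_j^{x'})^{q-1}\le\exp\Big\{\frac{q(q-1)}2(x-x')^2I_j+o(\log p)\Big\}. \tag{11}
$$

Take $x=t/(1+\sqrt\alpha)$. For $j\in\mathcal G$,

$$
\tfrac12x^2I_j\le(1-\delta+o(1))\log p,\qquad
\tfrac12(t-x)^2I_j\le(1-\delta+o(1))\,\alpha\log p .
$$

By Markov's inequality and (11) with $x'=0$ and $x'=t$, the event

$$
\mathcal E_j=\{\Lambda_j^x\le p^{1-\delta/2},\ \ \Lambda_j^x\le p^{\alpha(1-\delta/2)}\Lambda_j^t\}
$$

satisfies $P_j^x(\mathcal E_j)\to1$. Thus $Y_j=\Lambda_j^x1_{\mathcal E_j}$ has $E_\theta Y_j\to1$.

*Step 3: most pairs are nearly uncorrelated.* Let $\Sigma_k$ be the covariance matrix of $(\Lambda_{kj}^x)_{j\in\mathcal N}$ under $P_\theta$, and let $\Sigma=\sum_k\Sigma_k$. Then

$$
E_\theta Y_jY_l\le\min\{p^{1-\delta/2},\exp(\Sigma_{jl})\}.
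$$

A Gaussian calculation gives $E_\theta(L_j^x)^2=(1-2x^2)^{-n/2}$, and $E_\theta L_j^xL_l^x=(1-x^4)^{-n/2}$ for $j\ne l$. Conditional expectation decreases covariance matrices, so

$$
\Sigma\preceq d_1I+d_2\mathbf 1\mathbf 1^T,\qquad d_1=O(\log p),\quad d_2=O(Nt^4)\le p^{-\alpha/2}.
$$

Fix $j$, and suppose that $m$ indices $l$ have $\Sigma_{jl}>1/\log p$. The Cauchy–Schwarz inequality for $\Sigma$ gives

$$
m^2/\log^2p\le(d_1+d_2)(d_1m+d_2m^2),
$$

so $m=O(\log^4p)$.

The average $\bar Y$ of the $Y_j$ over $\mathcal G$ therefore has mean $1-o(1)$, and second moment at most $\exp(1/\log p)+O(p^{-\delta/2}\log^4p)$. Hence $\bar Y\to1$ in probability. It follows that

$$
\Psi:=\frac{\varpi}{1-\varpi}\sum_{j\in\mathcal N}\Lambda_j^t
\ \ge\ \varpi\,|\mathcal G|\,p^{-\alpha(1-\delta/2)}\,\bar Y
\ \ge\ p^{\alpha\delta/2-o(1)}\,\bar Y .
$$

Thus $\Psi\to\infty$ in probability under the prior.

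*Step 4: counting.* Fix $(\beta,\mathcal U)$, write $\pi(D)$ for the prior probability of $D$, and let $\gamma^D=\operatorname{supp}\beta\cup D$. The selector is a function of the summaries, and $\pi(D\cup\{j\})=\pi(D)\varpi/(1-\varpi)$. Therefore

$$
\begin{aligned}
E[\Psi\,1\{\hat\gamma=\gamma^*\}]
&=\sum_D\ \sum_{j\notin J\cup D}\pi(D\cup\{j\})\,P_{D\cup\{j\}}(\hat\gamma=\gamma^D)\\
&=\sum_{D}\pi(D)\sum_{j\in D}P_D(\hat\gamma=\gamma^{D}\setminus\{j\})\le1 ,
\end{aligned}
$$

because the events in the last inner sum are disjoint. Averaging over $(\beta,\mathcal U)$ and using $\Psi\to\infty$ gives $P(\hat\gamma=\gamma^*)\to0$. ∎

## S3. Proof of Theorem 2

*Step 1: the budgets are met.* Given $y$, inactive covariates enter $\mathcal C$ independently, each with probability at most $2/\log^3p$. By a Chernoff bound and A3, with probability tending to one every study has $|\mathcal C|\le p/\log^2p$, and all published numbers are bounded by a power of $p$. A study for which this fails publishes a default message.

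Rounding to a sufficiently small negative power of $p$ costs $O(\log p)$ bits per number, and has a negligible effect on the pilot and on $\sum_kS_{kj}$. Apart from the codeword, a short or pilot summary then uses $O(\log p)$ bits, and a long one uses $O(np/\log p)$ bits.

For fixed $\iota>0$, Lemma 1 applied to a finite grid of rates shows that all summaries fit their budgets for large $p$. The same therefore holds when $\iota_p\to0$ slowly enough.

*Step 2: the pilot.* Since $n_k=o(p)$, we have $E\|X_k^Ty_k\|^2=O(n_kp)$. Bernstein's inequality and Lemma 1 show that the pilot average is within $O_P(\sqrt{(\log p)/N'})=o_P(t_1)$ of $\theta$ in the maximum norm. Hence, with probability tending to one,

$$
\operatorname{supp}\bar\theta\subseteq\gamma^*,\qquad\|\bar\theta-\theta\|_\infty\le2t_1 .
$$

Condition on such a pilot. We have $n_kt_1^2\le\zeta^{1/4}\to0$, and so $\|\bar\theta-\theta\|^2\le4st_1^2\to0$. It remains to classify the covariates with $\bar\theta_j=0$, all of which satisfy $n_k\theta_j^2\to0$.

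For a long summary, Chebyshev's inequality shows that $P(l\notin\mathcal C)\to0$ when $n\theta_l^2\ge\sqrt{\log p}$. The other effects have total variance at most $s\sqrt{\log p}/n\to0$. So $\|\theta-\bar\theta_{\mathcal C}\|=o_P(1)$, where $\bar\theta_{\mathcal C}$ is $\bar\theta$ with the entries outside $\mathcal C$ set to zero. It follows that

$$
\|\bar r-\varepsilon\|\le\|X_{\gamma^*}\|_{\rm op}\,\|\theta-\bar\theta_{\mathcal C}\|=o_P(\sqrt n). \tag{12}
$$

*Step 3: one study.* Fix $j$ with $\bar\theta_j=0$, and put $\varepsilon^{(j)}=\varepsilon+\theta_jX_j$. Given the other columns and $y$,

$$
X_j\sim N\left(\frac{\theta_j\,\varepsilon^{(j)}}{1+\theta_j^2},\ \frac I{1+\theta_j^2}\right). \tag{13}
$$

We can write $S_j$ as $X_j^Tv_j$ plus a compression error. By Lemma 1, given the data this error is sub-Gaussian with variance proxy $W$, where

$$
\begin{aligned}
\text{short:}\quad&v_j=\rho g^{(j)},&W&=\rho(1-\rho)\frac{\|a\|^2}{p-1},\\
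\text{long:}\quad&v_j=(1-\rho)g^{(j)}+\rho\bar r,&W&=\rho(1-\rho)\frac{\|X\|_F^2\,\|\bar r-g\|^2}{np-1}.
\end{aligned}
$$

In both cases $v_j$ depends only on $y$, the other columns and the fresh column. For $\bar r$ this uses $\bar\theta_j=0$.

Let $\bar w=Ew$. Replacing $X_j$ by a fresh column changes the law of the data by a Kullback–Leibler divergence of $\frac n2\log(1+\theta_j^2)\to0$. Pinsker's inequality, Lemma 3 and $\|g\|^2\le n$ then give

$$
E\,\varepsilon^{(j)T}g^{(j)}=n\bar w+o(n),\qquad E\|g^{(j)}\|^2=n\bar w+o(n).
$$

For inactive $l$, the score $a_l$ is conditionally $N(0,\|g^{(l)}\|^2)$, and $g^{(l)}$ has the law of $g$. By (13), which holds for every column, the active scores contribute $O(sn+n^2)=o(np)$ to $E\|a\|^2$. So $\|a\|^2/(np)$ is uniformly integrable, with mean $\bar w+o(1)$.

Together with (12), this gives the following expectations, up to $o(1)$.

| Summary | $E\,\varepsilon^{(j)T}v_j/n$ | $E\,v_j^Tv_j/n$ | $EW/n$ |
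|---|---|---|---|
| short | $\rho\bar w$ | $\rho^2\bar w$ | $\rho(1-\rho)\bar w$ |
| long | $\bar w+\rho(1-\bar w)$ | $\bar w+\rho^2(1-\bar w)$ | $\rho(1-\rho)(1-\bar w)$ |

In each row the first expectation is $\kappa(\bar w)$, and so is the sum of the other two.

*Step 4: combining the studies.* Let $\bar N=\sum_kn_k\kappa_k(\bar w_k)$. Lemma 3 and $N'=o(N)$ give

$$
\bar N\ge(1-o(1))N_{-\eta}(\theta).
$$

The variables $\varepsilon_k^{(j)T}v_{kj}/n_k$ and $\|v_{kj}\|^2/n_k$ are independent across studies. They are uniformly sub-exponential, by $\|g^{(j)}\|^2\le n$ and the inequality in (12). Since $N/\max_kn_k=(\log p)/\zeta$, Bernstein's inequality allows a union bound over $j$.

The variables $W_k/n_k$ and $w_k$ do not depend on $j$ and are uniformly integrable, so the weak law of large numbers applies to them. Hence, with probability tending to one and simultaneously for all $j$ with $\bar\theta_j=0$, each of

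$$
A_j=\sum_k\varepsilon_k^{(j)T}v_{kj},\qquad V_j=\sum_k(\|v_{kj}\|^2+W_k),\qquad\hat N
$$

equals $(1+o(1))\bar N$.

Put $Z_j=\sum_kS_{kj}-\theta_jA_j/(1+\theta_j^2)$. Integrating first over the compression and then over column $j$ by (13) gives $E\exp(xZ_j-x^2V_j/2)\le1$ for all real $x$. Consequently, for all $u,V>0$,

$$
P(|Z_j|>u,\ V_j\le V)\le2\exp\{-u^2/(2V)\}.
$$

By union bounds, with probability tending to one,

$$
|Z_j|\le(1+\delta/8)\sqrt{2\bar N\log p}\quad(j\notin\gamma^*),\qquad
|Z_j|\le(1+\delta/8)\sqrt{2\bar N\log s}\quad(j\in\gamma^*).
$$

The first bound shows that no inactive covariate is selected. For active $j$, the betamin condition gives

$$
\frac{|\theta_j|A_j}{1+\theta_j^2}\ge(1+\delta-o(1))\,\lambda\sqrt{\bar N},
$$

so the second bound shows that $j$ is selected. ∎

## S4. Proof of Corollary 1

Let $c=2s\log(p/s)/n$, which is bounded by A2. For every $\theta\in\Theta$, comparing the minimizer in (2) with $\gamma^*$ gives

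$$
e_\theta((1-\eta)n)\ge\max\{1/(1+\nu),\ \exp(-c/(1-\eta))\}.
$$

Theorem 2, with small $\eta$ and a smaller $\delta$, proves the first claim.

For the second claim, let $\theta^\circ$ have $\lfloor s-s/\log p\rfloor$ equal non-zero entries, with

$$
\log(1+\|\theta^\circ\|^2)=(1-2\eta)\min\{\log(1+\nu),c\}.
$$

Then $F_{(1+\eta)n}$ is concave in $|\gamma|$ and, for large $p$, is smaller at the empty model than at the full one. So $e_{\theta^\circ}((1+\eta)n)=e_*^{1-2\eta}$.

The squared non-zero entries of $\theta^\circ$ are of order $(\log p)/n$, which is much larger than $\lambda^2/N$. The added effects have total variance $o(1)$. For small $\eta$, the set used in Theorem 1 with $\delta/2$ in place of $\delta$ therefore lies in the class of the corollary, and the claim follows. ∎

## References

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research* 21.

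Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics* 46.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.

Fonseca, R. and Nadler, B. (2023). Distributed sparse linear regression under communication constraints. arXiv:2301.04022.

George, E. I. and Foster, D. P. (2000). Calibration and empirical Bayes variable selection. *Biometrika* 87.

Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. *Journal of Machine Learning Research* 18.

Li, S., Cai, T. T. and Li, H. (2022). Estimation and inference with proxy data and its genetic applications. arXiv:2201.03727.

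Lin, D. Y. and Zeng, D. (2010). On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. *Biometrika* 97.

Liu, M., Katsevich, E., Janson, L. and Ramdas, A. (2022). Fast and powerful conditional randomization testing via distillation. *Biometrika* 109.

Loh, P.-R. et al. (2015). Efficient Bayesian mixed-model analysis increases association power in large cohorts. *Nature Genetics* 47.

Oohama, Y. (1998). The rate-distortion function for the quadratic Gaussian CEO problem. *IEEE Transactions on Information Theory* 44.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.

Rognon-Vael, P. and Rossell, D. (2025). Empirical Bayes for data integration. arXiv:2508.08336.

Rognon-Vael, P., Rossell, D. and Zwiernik, P. (2025). Improving variable selection properties with data integration and transfer learning. arXiv:2502.15584.

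Vargaftik, S. et al. (2021). DRIVE: One-bit distributed mean estimation. *NeurIPS*.

Wyner, A. D. (1967). Random packings and coverings of the unit $n$-sphere. *Bell System Technical Journal* 46.
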